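# A Short Proof of Fairness Guarantees in Federated Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits linear contextual bandits in which $m$ agents communicate occasionally and must expose each action in proportion to its merit. Solanki, Jain and Gujar bound the total fairness regret of their algorithm Fed-FairX-LinUCB by $O\big(\frac{L\sqrt\beta}{\gamma}\sqrt{mT\Gamma+m^2\Gamma^3}\big)$, where $\Gamma=d\log(1+T/d)$. Their proof compares the agents with a centralized learner and treats good and bad epochs separately. We give a proof that needs neither step. We apply one elementary potential inequality twice, first ignoring the other agents' data and then ignoring the unsynchronized data, and join the two estimates by Cauchy–Schwarz. The argument removes the term $m^2\Gamma^3$, allows a factor $\Gamma$ fewer synchronizations, and also gives the regret bound for the private algorithm Priv-FairX-LinUCB.

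## 1 Introduction

In a *contextual bandit* problem, a learner repeatedly chooses among actions whose rewards it must estimate from experience. When the actions are people, such as workers on a crowdsourcing platform, always choosing the best one leaves the others without work. *Fairness of exposure* [9] asks instead that each action be chosen with probability proportional to its merit.

Solanki, Jain and Gujar [8] study this objective for $m$ agents that learn together over $T$ rounds. Agents that never communicate have total regret of order $m\sqrt T$, while constant communication gives order $\sqrt{mT}$. The main theorem of [8] says that a sparse, fixed schedule already achieves the better rate. With high probability, the total fairness regret of Fed-FairX-LinUCB is

$$
O\left(\frac{\nu L\sqrt{\beta}}{\gamma}\sqrt{mTd\log\Big(1+\frac Td\Big)+m^2d^3\log^3\Big(1+\frac Td\Big)}\right). \tag{1}
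$$

Here $d$ is the dimension, $\sqrt\beta$ is the confidence radius, $L$ and $\gamma$ describe the merit functions, and $\nu>1$ is a threshold used in the analysis.

The difficulty is to sum the confidence widths when each agent sees only part of the recent data. The proof in [8] introduces a fictitious agent who makes all $mT$ observations in sequence. It calls an epoch good if the Gram determinant grows by a factor of at most $\nu$ during it. On good epochs, it transfers widths to the fictitious agent through an inequality between norm ratios and determinant ratios. It then counts the bad epochs and, within each, applies potential and concentration bounds agent by agent.

Our contributions are as follows.

1. We prove (1) without the fictitious agent, the threshold, the classification and counting of epochs, or the norm-ratio inequality. Beyond elementary linear algebra, the proof uses only the Azuma–Hoeffding inequality, once.
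2. We obtain a stronger bound, with explicit constants and without the second term under the root (Theorem 1).
3. We show that the same proof covers the private algorithm (Theorem 2) and a sparser communication schedule (Section 5.2).

## 2 Related Work

**Federated Bandits.** The division into good and bad epochs appears in the analysis of DisLinUCB by Wang, Hu, Chen and Wang [10]. That analysis already uses each agent's own potential to control the bad epochs. It and its adaptation in [8] are the closest arguments to ours. Other work, including [4] and the recent [7], triggers synchronization by determinant growth. Such a trigger is not available under the fixed schedule considered here.

**Privacy.** Dubey and Pentland [2] study differentially private federated linear bandits. Zhou and Chowdhury [12] show that a data-dependent schedule can leak information, and they analyze epochs of fixed length $B$. Their bound contains a term of order $dmB\log T$, which is nearly linear in $T$ for the long epochs of [8]. The bounds for batched learning [3] and delayed feedback [5] are likewise linear in the batch length or delay, so they do not give (1).

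**Fairness in Bandits.** Wang, Bai, Sun and Joachims [9] introduced FairX-LinUCB for a single agent. The reduction from fairness regret to expected widths, and the martingale step from expected to observed widths, come from their work by way of [8]. We keep both ideas and give the proofs.

**Potential Arguments.** Lemma 1 is a known batch form of the elliptical potential lemma [1]; a version appears in [6]. Inserting weights before applying Cauchy–Schwarz is also a familiar device in exploration bounds, for example in [11]. Our contribution is the combination in Lemma 2, where the bound for non-communicating agents pays for the weights in the batch bound. We have not found this combination in earlier work.

## 3 Model Preliminaries

### 3.1 Setting and Notations

There are $m$ agents and a finite action set $\mathcal D$. In round $t\in[T]$, agent $i$ sees contexts $x_t^i(a)\in\mathbb R^d$ with $\|x_t^i(a)\|_2\le1$ for $a\in\mathcal D$. The contexts may depend on the past. The agent draws $a_t^i$ from a policy $\pi_t^i$ and observes $y_t^i=\theta^*\cdot x_t^i+\eta_t^i$. Here $x_t^i=x_t^i(a_t^i)$, the parameter $\theta^*$ is unknown, and $\eta_t^i$ is sub-Gaussian noise.

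Agent $i$ has an $L$-Lipschitz merit function $f^i\ge\gamma>0$. Its fair policy is $\pi_{*,t}^i(a)\propto f^i(\theta^*\cdot x_t^i(a))$.

**Definition 1 (Fairness Regret).** The instantaneous and total fairness regrets are

$$
FR_t^i=\|\pi_t^i-\pi_{*,t}^i\|_1,\qquad FR=\sum_{t=1}^T\sum_{i=1}^m FR_t^i .
$$

The proof of (1) in [8] bounds this total. Dividing by $m$ gives the average in [8, Definition 1].

We write $\|x\|_A=\sqrt{x^\top Ax}$ and use $\succeq$ for the positive semidefinite order. Recall that $A\succeq A'\succ0$ implies $\|x\|_{A^{-1}}\le\|x\|_{A'^{-1}}$. Logarithms are natural. For $\lambda>0$, put

$$
\Gamma_\lambda=d\log\Big(1+\frac{T}{d\lambda}\Big),\qquad \Gamma=\Gamma_1 .
$$

Bernoulli's inequality gives $\Gamma_\lambda\ge\log(1+T/\lambda)$. In particular, $\Gamma\ge\log2>2/3$.

## 4 Multi-Agent Fair and Private Algorithms

### 4.1 Fed-FairX-LinUCB

**Communication Protocol.** Let $B=\lceil T/(m\Gamma^2)\rceil$. The agents first synchronize after round $1$. A synchronization after round $\tau$ is followed by one after round $2\tau$ if $\tau<B$, and after round $\tau+B$ otherwise. This divides $[T]$ into consecutive epochs $I_1,\dots,I_K$. We use only that $|I_k|\le B$.

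**Action Selection.** In round $t\in I_k$, agent $i$ has the data of all agents from earlier epochs and its own earlier data from $I_k$. Let $J_t^i$ be the set of these round–agent pairs. The agent computes

$$
V_t^i=m\lambda I+\sum_{(s,j)\in J_t^i}x_s^j(x_s^j)^\top,\qquad
\hat\theta_t^i=(V_t^i)^{-1}\sum_{(s,j)\in J_t^i}x_s^jy_s^j . \tag{2}
$$

It picks an optimistic point $\theta_t^i$ in the confidence region

$$
CR_t^i=\Big\{\theta:\|\theta-\hat\theta_t^i\|_{V_t^i}\le\sqrt{\beta_t^i}\Big\}
$$

and plays $\pi_t^i(a)\propto f^i(\theta_t^i\cdot x_t^i(a))$. Our proof allows any point of $CR_t^i$.

Write $\beta=\max_{t,i}\beta_t^i$. As in [8], the radii are inputs, and the regret bound is stated in terms of them. Call them *$\alpha$-valid* if, with probability at least $1-\alpha$, we have $\theta^*\in CR_t^i$ for all $t,i$. Section 5.2 gives a valid choice.

The analysis of (1) in [8] takes $\lambda=1$, and we allow every $\lambda\ge1/m$. Equation (2) follows the text and proof of [8]. The pseudocode there starts instead from $V_1^i=\lambda I$. At $\lambda=1$, this first-round difference adds at most $4Lm\sqrt\beta/\gamma$ by Lemma 3 below, which (1) absorbs.

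### 4.2 Priv-FairX-LinUCB

The private algorithm perturbs the shared statistics. Let $G_t^i$ be the sum of outer products in (2). The algorithm builds its estimate and confidence region from perturbed rewards and the matrix $\widetilde V_t^i=G_t^i+H_t^i$, where $H_t^i$ collects the noise and regularization of all agents. The accuracy parameters $\underline\rho\le\bar\rho$ of [2, 8] bound the eigenvalues of one agent's contribution. We need only the consequence $H_t^i\succeq m\underline\rho I$.

## 5 Theoretical Analysis

The matrix $V_t^i$ contains two simpler histories: everything agent $i$ has observed itself, and everything that has been synchronized. Each history obeys the potential inequality of Lemma 1. Lemma 2 combines the two resulting estimates into a bound on the sum of widths, and Lemma 3 converts widths into fairness regret. Full proofs are in the Appendix.

### 5.1 Regret Analysis

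Define the widths $w_t^i(a)=\|x_t^i(a)\|_{(V_t^i)^{-1}}$, and write $w_t^i=w_t^i(a_t^i)$.

**Lemma 1 (Batch Potential).** *Let $X_1,\dots,X_K$ be lists of vectors in the unit ball of $\mathbb R^d$, with $N$ vectors in all. For $\rho>0$, set*

$$
A_k=\rho I+\sum_{j<k}\sum_{x\in X_j}xx^\top,\qquad p_k=\sum_{x\in X_k}\|x\|_{A_k^{-1}}^2 .
$$

*Then*

$$
\sum_{k=1}^K\frac{p_k}{1+p_k}\le d\log\Big(1+\frac N{d\rho}\Big).
$$

The next lemma replaces the analysis of good and bad epochs. It holds for every sequence of contexts and actions.

**Lemma 2 (Sum of Widths).** *Suppose that $\lambda\ge1/m$ and that every epoch has length at most $B$. Let $Q=\sum_{t,i}(w_t^i)^2$. Then*

$$
Q\le\min\{T/\lambda,\ 2m\Gamma\}\qquad\text{and}\qquad \sum_{t,i}w_t^i\le\sqrt{m\Gamma_\lambda\,(T+BQ)} .
$$

**Lemma 3 (Instantaneous Regret, after [8, 9]).** *If $\|\theta_t^i-\theta^*\|_{V_t^i}\le2\sqrt\beta$, then*

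$$
FR_t^i\le\frac{4L\sqrt\beta}{\gamma}\,\mathbb E_{a\sim\pi_t^i}\,w_t^i(a).
$$

**Theorem 1.** *Let $\lambda\ge1/m$ and $\delta\in(0,1)$, and let the radii be $\alpha$-valid. With probability at least $1-\alpha-\delta$, Fed-FairX-LinUCB satisfies*

$$
FR\le\frac{4L\sqrt\beta}{\gamma}\left(\sqrt{m\Gamma_\lambda\big(4T+\min\{T/\lambda,2m\Gamma\}\big)}+\sqrt{\frac{T\log(1/\delta)}{2\lambda}}\right). \tag{3}
$$

*In particular, for $\lambda=1$,*

$$
FR\le\frac{4L\sqrt\beta}{\gamma}\left(\sqrt{5\,mTd\log\Big(1+\frac Td\Big)}+\sqrt{\frac T2\log\frac1\delta}\right). \tag{4}
$$

Inequality (4) implies (1) for all $m,d,T$ and all $\nu>1$. The dependence on $\delta$ is suppressed in (1). The proof in [8] carries a term $\sqrt{2mT\log(4/\delta)}$, which exceeds the last term of (4).

For the private algorithm, we assume accurate noise and valid radii, as [8, Theorem 2] does. We also make explicit the normalization $m\underline\rho\ge1$. It keeps the widths at most one, a bound that the proof in [8] uses implicitly.

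**Theorem 2.** *Let $m\underline\rho\ge1$ and $\delta\in(0,1)$. Suppose that, with probability at least $1-\alpha$, we have $H_t^i\succeq m\underline\rho I$ and $\theta^*\in CR_t^i$ for all $t,i$. Then, with probability at least $1-\alpha-\delta$, Priv-FairX-LinUCB satisfies (3) with $\lambda=\underline\rho$. Consequently, with $\bar\Gamma=d\log\big(\bar\rho/\underline\rho+T/(d\underline\rho)\big)$,*

$$
FR\le\frac{4L\sqrt\beta}{\gamma}\left(\sqrt{5mT\bar\Gamma+3m^2\bar\Gamma^3}+\sqrt{mT\bar\Gamma\log(1/\delta)}\right). \tag{5}
$$

This is the regret bound of [8, Theorem 2]. We do not revisit the privacy guarantee of the noise mechanism.

### 5.2 Communication and Confidence Radii

**Fewer Synchronizations.** The value of $B$ enters the proofs of both theorems only through the inequality $BQ\le Q+3T$. Since $Q\le2m\Gamma$, this also holds for $B=\lceil T/(m\Gamma)\rceil$. Both theorems therefore remain true for that choice. It uses at most $1+\lceil\log_2B\rceil+T/B=O(m\Gamma)$ synchronizations, compared with $O(m\Gamma^2)$ in [8].

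**Choice of Radii.** To instantiate $\beta$, we use the same standard result as [8], namely [1, Theorem 2]. Consider ridge regression with regularizer $\rho I$, predictable covariates, conditionally $\sigma$-sub-Gaussian noise and $\|\theta^*\|_2\le c$. With probability at least $1-\alpha'$, the estimate $\hat\theta$ and the regularized Gram matrix $V$ satisfy

$$
\|\hat\theta-\theta^*\|_V\le\sigma\sqrt{\log(\det V/\rho^d)+2\log(1/\alpha')}+c\sqrt\rho .
$$

For each $(t,i)$, apply this to the observations indexed by the deterministic set $J_t^i$, with $\rho=m\lambda$ and $\alpha'=\alpha/(mT)$. The AM–GM inequality bounds the log-determinant term by $\Gamma_\lambda$. By a union bound, the common radius

$$
\sqrt\beta=\sigma\sqrt{\Gamma_\lambda+2\log(mT/\alpha)}+c\sqrt{m\lambda}
$$

is $\alpha$-valid. The last term grows with $m$ at $\lambda=1$, which is why we keep $\lambda$ free. For $\lambda=1/m$, $T\ge md$ and constant $\sigma,c$, inequality (3) gives $FR=\widetilde O\big((L/\gamma)\,d\sqrt{mT}\big)$.

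# Appendix

## Proofs

**Proof of Lemma 1.** The matrix $M=A_k^{-1/2}(A_{k+1}-A_k)A_k^{-1/2}$ has nonnegative eigenvalues with sum $p_k$. Hence $\det A_{k+1}/\det A_k=\det(I+M)\ge1+p_k$. Since $p/(1+p)\le\log(1+p)$ for $p\ge0$,

$$
\sum_k\frac{p_k}{1+p_k}\le\log\frac{\det A_{K+1}}{\rho^d}\le d\log\Big(1+\frac N{d\rho}\Big).
$$

The last step is AM–GM for the eigenvalues of $A_{K+1}$, whose trace is at most $d\rho+N$. ∎

**Proof of Lemma 2.** Since $V_t^i\succeq m\lambda I$, we have $(w_t^i)^2\le1/(m\lambda)\le1$, and so $Q\le T/\lambda$. Decreasing a Gram matrix can only increase a width, and $p\mapsto p/(1+p)$ is increasing. We may therefore discard data before applying Lemma 1.

*Discard the other agents' data.* We have $V_t^i\succeq I+\sum_{s<t}x_s^i(x_s^i)^\top$. Apply Lemma 1 with $\rho=1$ to the $T$ vectors of agent $i$, one per list. This gives

$$
\sum_t(w_t^i)^2\le2\sum_t\frac{(w_t^i)^2}{1+(w_t^i)^2}\le2\Gamma .
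$$

Summing over the agents yields $Q\le2m\Gamma$.

*Discard the unsynchronized data.* Take $\rho=m\lambda$, and let $X_k$ list the $m|I_k|$ vectors played in epoch $k$. Then $N=mT$, and $V_t^i\succeq A_k$ for $t\in I_k$. With $q_k=\sum_{t\in I_k}\sum_i(w_t^i)^2$, Lemma 1 gives

$$
\sum_k\frac{q_k}{1+q_k}\le\Gamma_\lambda .
$$

*Combine.* Apply Cauchy–Schwarz within each epoch and then across epochs:

$$
\sum_{t,i}w_t^i\le\sum_k\sqrt{m|I_k|\,q_k}
\le\sqrt{\sum_k\frac{q_k}{1+q_k}}\ \sqrt{\sum_k m|I_k|(1+q_k)}
\le\sqrt{m\Gamma_\lambda(T+BQ)} .
$$

The last step uses $\sum_k|I_k|=T$, $|I_k|\le B$ and $\sum_kq_k=Q$. ∎

**Proof of Lemma 3.** Put $u_a=f^i(\theta_t^i\cdot x_t^i(a))$ and $v_a=f^i(\theta^*\cdot x_t^i(a))$, with sums $U=\sum_au_a$ and $Z=\sum_av_a$. The triangle inequality through $v/U$ gives

$$
FR_t^i=\Big\|\frac uU-\frac vZ\Big\|_1
\le\frac{\|u-v\|_1+|Z-U|}{U}
\le\frac{2\|u-v\|_1}{U}
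=2\,\mathbb E_{a\sim\pi_t^i}\frac{|u_a-v_a|}{u_a}.
$$

To finish, use $u_a\ge\gamma$ and

$$
|u_a-v_a|\le L\,|(\theta_t^i-\theta^*)\cdot x_t^i(a)|\le L\,\|\theta_t^i-\theta^*\|_{V_t^i}\,w_t^i(a)\le2L\sqrt\beta\,w_t^i(a). \qquad ∎
$$

**Proof of Theorem 1.** We use the Azuma–Hoeffding inequality in the following form. Let $(\mathcal F_j)$ be a filtration, and let $Z_j\in[0,b]$ be $\mathcal F_{j+1}$-measurable for $j\le n$. Then, with probability at least $1-\delta$,

$$
\sum_j\mathbb E[Z_j\mid\mathcal F_j]\le\sum_jZ_j+b\sqrt{\tfrac n2\log(1/\delta)} .
$$

Order the $mT$ pairs $(t,i)$ lexicographically, and condition on the history just before $a_t^i$ is drawn. This history determines $\pi_t^i$ and $w_t^i(\cdot)$. Taking $b=(m\lambda)^{-1/2}$, we obtain, with probability at least $1-\delta$,

$$
\sum_{t,i}\mathbb E_{a\sim\pi_t^i}w_t^i(a)\le\sum_{t,i}w_t^i+\sqrt{\frac{T\log(1/\delta)}{2\lambda}} . \tag{6}
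$$

With probability at least $1-\alpha$, every $CR_t^i$ contains both $\theta^*$ and $\theta_t^i$. In that case

$$
\|\theta_t^i-\theta^*\|_{V_t^i}\le2\sqrt\beta\quad\text{for all }t,i. \tag{7}
$$

When (6) and (7) both hold, Lemmas 3 and 2 give

$$
FR\le\frac{4L\sqrt\beta}{\gamma}\left(\sqrt{m\Gamma_\lambda(T+BQ)}+\sqrt{\frac{T\log(1/\delta)}{2\lambda}}\right).
$$

Finally, $B\le1+T/(m\Gamma^2)$ and $\Gamma>2/3$, so the bound on $Q$ in Lemma 2 yields

$$
BQ\le Q+\frac{T}{m\Gamma^2}\cdot2m\Gamma\le\min\{T/\lambda,2m\Gamma\}+3T .
$$

This proves (3). At $\lambda=1$ the minimum is at most $T$, which gives (4). ∎

**Proof of Theorem 2.** Define $V_t^i$ and the widths by (2), using $\lambda=\underline\rho$ and the actions of the private algorithm. Lemma 2 and (6) hold however the policies are chosen. On the assumed event we have $V_t^i\preceq\widetilde V_t^i$, so

$$
\|\theta_t^i-\theta^*\|_{V_t^i}\le\|\theta_t^i-\theta^*\|_{\widetilde V_t^i}\le2\sqrt\beta .
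$$

This is (7), and (3) follows exactly as above.

To put (3) in the form (5), we use two estimates. First,

$$
\min\{T/\lambda,2m\Gamma\}\le T+3m\Gamma_\lambda^2 .
$$

For $\lambda\ge1$ this follows from $T/\lambda\le T$, and for $\lambda<1$ from $2/3<\Gamma\le\Gamma_\lambda$. Second, since $m\lambda\ge1$,

$$
\Gamma_\lambda\ge\log\Big(1+\frac1\lambda\Big)\ge\frac1{1+\lambda}\ge\frac1{2m\lambda},
$$

so $T/(2\lambda)\le mT\Gamma_\lambda$. Substituting both estimates into (3) and using $\Gamma_\lambda\le\bar\Gamma$ proves (5). ∎
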